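\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Ptr}{\mathbb{P}^{\mathrm{traj}}}
\newcommand{\Pwa}{\mathbb{P}^{\mathrm{walk}}}
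\newcommand{\one}{\mathbf{1}}

\title{When is a single trajectory equivalent to independent samples?\\ The sharp threshold for switched non-linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when one trajectory of a randomly switched non-linear system on $\R^d$ carries the same statistical information as independent regression samples. The excitation is Gaussian, the system obeys a Lyapunov drift condition, and the transition maps are unknown $\beta$-H\"older functions on a cube. We prove that the two experiments are asymptotically equivalent in the sense of Le Cam if and only if $\beta>d/2-2$. Above this threshold, all but a vanishing fraction of the trajectory can be traded for equally many independent samples, and conversely, for all decision problems at once. At or below it, no choice of design gives an equivalent regression experiment. The threshold lies two derivatives below the classical one for Gaussian white noise approximation. Both halves of the result are new even without switching.
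\end{abstract}

\tableofcontents

\section{Introduction}
Consider the switched system
\begin{equation}\label{eq:model}
X_{t+1}=f_{s(t+1)}(X_t)+\varepsilon_{t+1},\qquad t=0,\dots,T-1,\quad X_0=0,
\end{equation}
with states in $\R^d$, i.i.d.\ excitation $\varepsilon_t$, and observed i.i.d.\ modes $s(t)\in[K]$ having probabilities $p_1,\dots,p_K$. \citet{wang2026} bound the prediction risk of least squares in this model. Their bounds resemble those for regression with $Tp_i$ independent samples in mode $i$, apart from a factor that measures dependence. Over H\"older classes the bounds deteriorate in the rough regime $\beta\le d/2$.

Such results compare a trajectory with independent data for one estimator and one loss. We ask whether the two kinds of data are interchangeable. That is, can each be turned into the other, without knowledge of $f$, up to a vanishing error in total variation? If so, dependence has no effect on optimal rates, sharp constants, tests or confidence sets. The obstacle is that in a trajectory every response is also the next input, while a regression sample has no such coincidences. For rough $f$ they cannot be created by moving the inputs, because an observation at one point does not stand in for an observation at its nearest neighbour.

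\subsection{Contributions}
\begin{enumerate}
\item We prove that the trajectory is asymptotically equivalent to regression whenever $\beta>d/2-2$ (Theorem~\ref{thm:main}(i)). The result is global: it holds over the whole H\"older ball.

\item We prove that equivalence fails for every regression design when $\beta\le d/2-2$, including the boundary case (Theorem~\ref{thm:main}(ii)). Thus from dimension five onwards, dependence can be statistically visible even in a system that mixes in a bounded number of steps.

\item Above the threshold, the system decouples into $K$ independent regression problems of sizes $(1-o(1))Tp_i$ (Corollary~\ref{cor:modes}). This gives the effective sample size an exact meaning, with no mixing factor.

\item The proof rests on two constructions. A local martingale coupling rounds each response to an unused input point. The information lost in the rounding is then collected and added to a second sample. This recycling step is what reaches the sharp exponent.
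\end{enumerate}

\subsection{Related work}
\paragraph{Learning from a single trajectory.}
Rates that match those for independent data are known for linear systems \citep{simchowitz2018}, and for non-linear classes under moment equivalence conditions \citep{ziemann2022,ziemann2024}. Recent bounds for ergodic and switched systems appear in \citet{kachaiev2026} and \citet{wang2026}. These works study the prediction risk of particular estimators.

\paragraph{Asymptotic equivalence.}
The nonparametric theory began with \citet{brown1996} and \citet{nussbaum1996}. For regression and white noise the threshold is $\beta=d/2$ \citep{brown1998,reiss2008}; see \citet{jirak2026} for additive models. The closest work to ours is \citet{grama2006}. It proves equivalence of autoregression and regression for $d=K=1$ and $\beta>5/2$, on shrinking neighbourhoods of a known function. It allows non-Gaussian noise, which we do not. For ergodic diffusions, \citet{dalalyan2007} prove local equivalence with white noise under a smoothness condition of order $(1/2+1/\sqrt2)d$. We know of no published non-equivalence result between autoregression and random design regression.

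\paragraph{Techniques that we borrow.}
Localizing with a preliminary sample follows \citet{nussbaum1996}. Hiding a few simulated observations among real ones follows \citet{low2007}. Reading a finite chain from independent stacks is classical \citep{billingsley1961}, and \citet{fonteneau2013} stitch one-step transitions into artificial trajectories. Heat-kernel smoothing of an empirical measure is standard in random matching \citep{ambrosio2019}. Martingale embeddings are used by \citet{grama2006} and \citet{eldan2020}. Lemma~\ref{lem:recycle} combines the completion of a random bracket to a deterministic one \citep{dalalyan2007} with a triangular orthogonalization in the spirit of \citet{reiss2008}.

\section{Problem setup and main results}
We call $z=(x,i)\in\R^d\times[K]$ an \emph{input}, and write $f(z)=f_i(x)$ and $Z_t=(X_t,s(t+1))$. Let $Q=[0,1]^d$. Let $\phi_w$ be the density of $N(0,wI_d)$, with $\phi=\phi_1$.

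For experiments $\cE=(P_f)_{f\in\cF}$ and $\cE'=(P'_f)_{f\in\cF}$, the Le Cam distance $\Delta(\cE,\cE')$ is the larger of
\[
\inf_{\mathsf K}\sup_{f}\TV(P_f\mathsf K,P'_f)\qquad\text{and}\qquad \inf_{\mathsf K}\sup_{f}\TV(P'_f\mathsf K,P_f),
\]
where $\mathsf K$ ranges over Markov kernels that do not depend on $f$. We write $\cE_T$ for the experiment that observes the states and modes in \eqref{eq:model}.

\begin{definition}
A \emph{batch experiment} observes the first $m=o(T)$ transitions of \eqref{eq:model}, called the \emph{pilot}. It then selects $N=O(T)$ inputs $z_j$ by a possibly randomized rule based on the pilot, and observes $f(z_j)+\varepsilon_j'$ with fresh independent $N(0,I_d)$ noise.
\end{definition}

The pilot tells us where to put the inputs. They should follow the stationary law of the system, but exact draws from that law would themselves reveal information about $f$.

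Our main batch experiment $\cR_T$ has $m=\lceil T/\log T\rceil$ and $N=T-m$. Its inputs are i.i.d.\ from $\widehat\pi\otimes p$, where on $Q$
\begin{equation}\label{eq:pihat}
\widehat\pi(y)=\operatorname*{average}_{m/2\le t<m}D(X_{t+1}-y),\qquad D(x)=\prod_{j=1}^d\frac{\sin(x_j\log T)}{\pi x_j}.
\end{equation}
The remaining mass is placed anywhere outside $Q$. If \eqref{eq:pihat} is not a sub-probability density on $Q$, any fixed design is used instead.

\subsection{Preliminaries}
\begin{assumption}\label{ass:noise}
The $\varepsilon_t$ are $N(0,I_d)$ and independent of the modes. The probabilities $p_i>0$ are fixed and known.
\end{assumption}

\begin{assumption}\label{ass:class}
The class $\cF$ consists of all $f=(f_1,\dots,f_K)$ that agree outside $Q$ with given locally bounded measurable maps, and whose restrictions to $Q$ lie in the H\"older ball of smoothness $\beta>0$ and radius $L>0$.
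\end{assumption}

\begin{assumption}[Drift]\label{ass:drift}
There are $\rho<1$, $B<\infty$ and a locally bounded $V\ge1$ with bounded sublevel sets such that $\E[V(X_{t+1})\mid X_t=x]\le\rho V(x)+B$ for all $x$ and all $f\in\cF$.
\end{assumption}

\begin{itemize}
\item In the H\"older ball, derivatives up to order $\lceil\beta\rceil-1$ are bounded by $L$, and those of top order are H\"older continuous with exponent $\beta-\lceil\beta\rceil+1$ and constant $L$. As in \citet{grama2006} and \citet{dalalyan2007}, the unknown part of $f$ lives on a compact set, while the state space is unbounded.
\item The choice $V(x)=\exp(\alpha|x|^2)$ gives the drift condition of \citet{wang2026}. The choice $V(x)=1+|x|^2$ allows expanding modes, provided the system contracts in mean square.
\end{itemize}

\begin{theorem}[\citealp{hairer2011}]\label{thm:harris}
Let a Markov kernel $P$ satisfy $PV\le\rho V+B$ with $V\ge1$ and $\rho<1$. Suppose $P(x,\cdot)\ge a\nu$ on $\{V\le R\}$, for a probability $\nu$, some $a>0$ and some $R>2B/(1-\rho)$. Then $P$ has a unique invariant law $\pi$, and $\TV(P^j(x,\cdot),\pi)\le CV(x)e^{-cj}$, where $C,c>0$ depend only on $\rho,B,R,a$.
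\end{theorem}

Gaussian noise gives the minorization uniformly over $\cF$. We write $\pi_f$ for the stationary density. It is bounded above and below on $Q$, uniformly in $f$.

Constants in $\lesssim$ and $\asymp$ depend only on the objects in the assumptions. A quantity is \emph{negligible} if it is $O(T^{-A})$ for every $A$, and an event is \emph{overwhelming} if its complement has negligible probability. We write $\xi\prec\zeta$, or $\xi=O_\prec(\zeta)$, if $|\xi|\le T^{a}\zeta$ is overwhelming for every $a>0$. These bounds are uniform in $f$ and all indices, so they survive unions of polynomially many events.

\subsection{Main results}
\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:noise} to~\ref{ass:drift} hold.
\begin{enumerate}
\item[(i)] If $\beta>d/2-2$, there is $c>0$ such that $\Delta(\cE_T,\cR_T)\le T^{-c}$ for all large $T$.
\item[(ii)] If $\beta\le d/2-2$, then $\liminf_T\Delta(\cE_T,\cB_T)>0$ for every sequence of batch experiments $\cB_T$. If $\beta<d/2-2$, the limit inferior is at least $1/2$.
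\end{enumerate}
\end{theorem}

In particular, equivalence holds for every $\beta>0$ exactly when $d\le4$. The proof in Section~\ref{sec:main} combines Proposition~\ref{prop:exchange}, which exchanges one block of the trajectory for independent samples, with Proposition~\ref{prop:score}, which separates the two experiments.

The exponent has a heuristic explanation. To build a trajectory from a regression sample, each response must be moved to an input point, at distance about $T^{-1/d}$. An unbiased rounding of this size destroys a fraction $T^{-2/d}$ of the information in the response. Other observations can make up the loss, except for the part of $f$ that varies below the spacing of the inputs. That part has amplitude $T^{-\beta/d}$. Each step therefore has a bias $T^{-(\beta+2)/d}$, which goes undetected over $T$ steps when it is $o(T^{-1/2})$.

The following corollaries are proved in Section~\ref{sec:cor}.

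\begin{corollary}[Effective sample size]\label{cor:modes}
Let $\beta>d/2-2$. Then $\cE_T$ is asymptotically equivalent to the pilot followed by $K$ independent regression samples with design $\widehat\pi$, the $i$-th having regression function $f_i$ and size $\lfloor(T-m)p_i\rfloor$. For any loss with values in $[0,1]$, every procedure in one experiment has a counterpart in the other whose risk differs by $O(T^{-c})$, uniformly over $\cF$.
\end{corollary}

So in the part $d/2-2<\beta\le d/2$ of the rough regime, every limitation on learning is shared by independent data. This is a statement about what procedures can achieve. It does not settle the behaviour of least squares itself.

When the stationary law is known accurately enough, the pilot can be dropped.

\begin{corollary}[No pilot]\label{cor:nopilot}
Let $\beta>d/2-2$, and let $\pi^\circ$ be a density, possibly depending on $T$. On the parameter set
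\[
\{f\in\cF:\ \|\pi_f-\pi^\circ\|_{L^1(\R^d)}+\|\pi_f-\pi^\circ\|_{L^\infty(Q)}\le T^{-1/2}\log T\},
\]
the experiment $\cE_T$ is asymptotically equivalent to regression with $T$ i.i.d.\ inputs from $\pi^\circ\otimes p$.
\end{corollary}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}
We first prepare part (i). Put
\[
\delta=T^{-\beta/(2\beta+d)},\qquad \beta_0=\max\{d/2-2,0\}<\beta,\qquad 1/\eta=\big\lceil\delta^{-(1-\beta_0/\beta)/(8d^2)}\big\rceil,
\]
and fix an integer $r$, independent of $T$, with $\eta^r\le\delta$. Let $f^0\in\cF$ be an estimate computed from the first half of the pilot, as in Lemma~\ref{lem:pilot} below.

We give each visit to $Q$ a random \emph{label}, chosen so that given its label, a state hardly depends on its predecessor. Partition $Q$ into cubes of side $\eta$. On each cube take the tensor Bernstein basis of degree $r$ in each variable, extended by zero. This gives $M\asymp\eta^{-d}$ functions $B_\alpha\ge0$, supported on cubes $Q_\alpha$, with $\sum_\alpha B_\alpha=\one_Q$.

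Suppose $|f^0(z)|\le\log T$. On each cube, expand the degree $r$ Taylor polynomial of $y\mapsto\phi(y-f^0(z))$ about the centre as $\sum c_\alpha(z)B_\alpha(y)$. Its relative error is $O((\eta\log T)^{r+1})=O(\delta)$. Each $c_\alpha(z)$ equals the value at the centre times $1+O(\eta\log T)$. For $y\in Q_\alpha$ set
\[
\omega_\alpha(z,y)=\frac{c_\alpha(z)}{\sum_{\alpha'}c_{\alpha'}(z)B_{\alpha'}(y)}.
\]
For all other $z$ set $\omega_\alpha=1$. Then $\omega_\alpha=1+o(1)$, its first two derivatives in $y$ are $\prec1$, and $\sum_\alpha B_\alpha\omega_\alpha=1$ on $Q$.

A transition from $z$ to $y\in Q$ receives label $\alpha$ with probability $B_\alpha(y)\omega_\alpha(z,y)$. This requires no knowledge of $f$. The pair $(\alpha,y)$ has transition density $B_\alpha h_\alpha$ and stationary density $B_\alpha H_\alpha$, where
\[
h_\alpha(z,y)=\phi(y-f(z))\,\omega_\alpha(z,y),\qquad H_\alpha(y)=\int h_\alpha(z,y)\,(\pi_f\otimes p)(dz)\asymp1 .
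\]

\begin{lemma}[Pilot estimates]\label{lem:pilot}
One can choose $f^0$ with $\|f-f^0\|_\infty\prec\delta$. There are estimates $\widehat H_\alpha$, computed from the pilot, such that $\|\widehat H_\alpha-H_\alpha\|_{C^1(Q_\alpha)}\prec T^{-1/2}$ and $\sum_\alpha B_\alpha\widehat H_\alpha$ equals \eqref{eq:pihat} on $Q$.
\end{lemma}

The proof is in Appendix~\ref{app:pilot}. By a diagonal argument, with probability at least $1-1/T$ these bounds hold with a deterministic factor $T^{o(1)}$. We then call the pilot \emph{good}.

Let $\cE_n(x)$ be a trajectory of length $n$ started at $x$. Let $\cI_N$ consist of $N$ i.i.d.\ regression observations with design $\widehat\pi\otimes p$.

\begin{proposition}[Exchange of a block]\label{prop:exchange}
Let $\beta>d/2-2$, $1/(5\delta)\le n\le T$ and $V(x)\le T$. Given a good pilot,
\[
\Delta\big(\cE_n(x)\otimes\cI_{3n},\ \cI_{4n}\big)\prec\eta .
\]
More precisely, there are kernels in both directions, measurable in $x$ and the pilot, whose error is $\prec\eta$ uniformly over all $f$ for which the pilot is good.
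\end{proposition}

For part (ii) we use a prior. Fix a small $\vartheta>0$, and partition $Q$ into \emph{cells} of side $h=1/\lceil(T/\vartheta)^{1/d}\rceil$. Take a smooth $0\le\psi\le1$ with compact support in $(0,1)^d$, equal to one on $[1/3,2/3]^d$. Let $\psi_c$ be its rescaling to the cell $c$. With independent uniform $\zeta_c\in\{\pm1\}^d$, put in every mode
\[
f_\zeta=a\sum_c\zeta_c\psi_c\quad\text{on }Q,
\]
where $a$ is a small constant times $h^\beta$, so that $f_\zeta\in\cF$.

In the trajectory and in any batch experiment, let $S_c=\sum\psi_c(x)\,y$. The sum is over the observed pairs of an input position $x$ and its response $y$. Since $|f_\zeta(x)|$ does not depend on $\zeta$, the posterior has density $e^{W(\zeta,S)}$ with respect to the prior, where
\[
W(\zeta,S)=\sum_c\sum_{j=1}^d\big[a\zeta_{cj}S_{cj}-\log\cosh(aS_{cj})\big].
\]
Let $W^{\cE}$ denote $W(\zeta,S)$ under the joint law of $\zeta$ and the trajectory.

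\begin{proposition}[Separation by the logarithmic score]\label{prop:score}
Let $\beta\le d/2-2$, let $\cB_T$ be batch experiments, and let $\vartheta$ be small enough. Then $\operatorname{Var}W^{\cE}\lesssim Ta^2$, and there is $\gamma\asymp Ta^2h^2$ such that
\[
\sup_{x\in\R}\PP(x<W^{\cE}\le x+\gamma/2)\le2\Delta(\cE_T,\cB_T)+o(1).
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) For $N\le T-m$, let $\mathcal H_N$ observe the trajectory up to time $T-N$, followed by $\cI_N$. Then $\mathcal H_0=\cE_T$ and $\mathcal H_{T-m}=\cR_T$.

Suppose $N>1/\delta$, and put $n=\lfloor N/4\rfloor$. Condition on the trajectory up to time $T-N$. The pilot is good and $V(X_{T-N})\le T$ with probability $1-O(1/T)$. Since $N-n\ge3n$, Proposition~\ref{prop:exchange} gives $\Delta(\mathcal H_N,\mathcal H_{N-n})\prec\eta$.

Starting from $N=T-m$, we reach some $N\le1/\delta$ after $O(\log T)$ such steps. The last $N$ observations of either $\mathcal H_N$ or $\mathcal H_0$ can then be simulated with $f^0$, at a Kullback--Leibler cost $\prec N\delta^2\le\delta$. Hence $\Delta(\cE_T,\cR_T)\prec\eta+\sqrt\delta$, which is a negative power of $T$.

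(ii) By Chebyshev's inequality, some interval of length $\gamma/2$ contains $W^{\cE}$ with probability $\gtrsim\min\{1,\gamma/(a\sqrt T)\}$. This probability can be taken to tend to one if the ratio diverges. Since $\gamma/(a\sqrt T)\asymp T^{1/2-(\beta+2)/d}$, both claims follow from Proposition~\ref{prop:score}.
\end{proof}

\section{Proof of Proposition~\ref{prop:exchange}}
Fix a good pilot and put $g=f-f^0$, which vanishes outside $Q$. No kernel below uses $f$. Where a construction is undefined, its output is arbitrary. With $d_*=\max\{d,4\}$, define
\[
1/\ell=\lceil(n/M^4)^{1/d_*}\rceil,\qquad v=\ell^2\log^4T,\qquad\kappa=M^2/\sqrt n .
\]
Our choice of $\eta$ gives $\delta^{1-\beta_0/\beta}\asymp M^{-8d}$ and $n\gtrsim M^{8d}$. Hence $\kappa$ and $Mv$ are $\prec1/M$. Also $v\prec M^2n^{-2/d_*}$ and $1/2-2/d_*=\beta_0/d$. Since $T^{\beta_0/d}\delta^2=\delta^{2-2\beta_0/d-\beta_0/\beta}$ and $2\beta_0\le d$, we obtain
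\begin{equation}\label{eq:budget}
\sqrt n\,(\kappa\delta+Mv\delta^2)\prec M^4\delta^{1-\beta_0/\beta}\lesssim\eta^2 .
\end{equation}

Let $q_\alpha=\int B_\alpha\widehat H_\alpha\asymp1/M$ and $b_\alpha=B_\alpha\widehat H_\alpha/q_\alpha$. Define $q^f_\alpha$ and $b^f_\alpha$ in the same way from $H_\alpha$. The gradient of $H_\alpha/\widehat H_\alpha$ is $\prec T^{-1/2}$, and $Q_\alpha$ has side $\eta$. Therefore
\begin{equation}\label{eq:b}
q^f_\alpha/q_\alpha-1\prec T^{-1/2},\qquad b^f_\alpha/b_\alpha-1\prec\eta T^{-1/2}.
\end{equation}
Write the transition density of $(\alpha,y)$ as $\lambda_\alpha(z,y)b_\alpha(y)$, so that $\lambda_\alpha=q_\alpha h_\alpha/\widehat H_\alpha$. On $Q_\alpha$, the function $h_\alpha(z,\cdot)$ is either $c_\alpha(z)(1+O_\prec(\delta))$ or negligible. Consequently $H_\alpha$ and $\widehat H_\alpha$ oscillate by $\prec\delta$ there, and for all $z$
\begin{equation}\label{eq:lambda}
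\lambda_\alpha\lesssim1/M,\qquad \bar\lambda_\alpha(z,y):=\lambda_\alpha(z,y)-\int\lambda_\alpha(z,\cdot)\,b_\alpha\prec\delta/M .
\end{equation}

A \emph{pool} with counts $N_\alpha$ consists of $N_\alpha$ independent points from $b_\alpha$ for each label $\alpha$. Every point has an independent mode drawn from $p$. A \emph{record of weight $w$} at an input $z$ is a draw from $N(f^0(z)+wg(z),wI_d)$. Weight one gives an ordinary regression response.

\begin{lemma}[Adjusting counts]\label{lem:counts}
Let $n\le N\le4n$ and $N_\alpha-Nq_\alpha\prec\sqrt n$. Then $\cI_N$ is within Le Cam distance $\prec\eta$ of a pool with counts $N_\alpha$ carrying independent records of weight one.
\end{lemma}

From now on $N_\alpha=\lceil2nq_\alpha\rceil$. We define a \emph{walk} on the pool, started at $X_0=x$, which visits each pool point at most once. At a pool point it uses that point's mode, and elsewhere it draws a fresh mode. Let $\mathcal U_{\alpha,t}$ be the set of points with label $\alpha$ not visited by time $t$, and let $N_{\alpha,t}$ be its size. The state $X_{t+1}$ is drawn from the normalization of
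\[
\mu^f_t(dy)=\phi(y-f(Z_t))\one_{Q^c}(y)\,dy+\sum_\alpha\frac1{N_{\alpha,t}}\sum_{u\in\mathcal U_{\alpha,t}}\lambda_\alpha(Z_t,u)\,\delta_u(dy).
\]
The walk stops at time $\tau$, the smaller of $n$ and the first time that some label $\alpha$ has been visited at least $\frac32nq_\alpha$ times. Its outcome is the labelled path together with the unvisited points. Call the law of the outcome $\Pwa$.

For comparison, run the true labelled system up to $\tau$, and then fill each label up to $N_\alpha$ points with independent draws from $b_\alpha$. Call this law $\Ptr$.

\begin{lemma}[The trajectory is a walk on a pool]\label{lem:walk}
The event $\tau=n$ is overwhelming under $\Ptr$, and $\TV(\Ptr,\Pwa)\prec\eta$.
\end{lemma}

Let $\mu_t$ be $\mu_t^f$ with $f^0$ in place of $f$, keeping the same $\widehat H_\alpha$. It is computable from the data. Let $\bar\mu_t$ be its normalization. For a law $P$, let $P^\theta$ be the law proportional to $e^{\theta\cdot y}P(dy)$. Then the step of the walk has law $\bar\mu_t^{\theta}$ with $\theta=g(Z_t)$.

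Suppose $X_t\in Q$. Put $k_w=\phi_w(\cdot-f^0(Z_t))$, so that $k_w^\theta$ is the law of a record of weight $w$ at $Z_t$. The signed measure $\nu=\mu_t-k_1$ is supported on $Q$. Partition $Q'=[-1,2]^d$ into \emph{tiles} of side $\ell$. Let $\tilde\nu$ be the function that is affine on each tile and has the same mass and first moments there as $\nu$. We call $\mu_t$ \emph{regular} if the following hold.
\begin{enumerate}
\item[(R1)] $|\nu(\chi\one_C)|\le\ell^d/\log T$ for each tile $C$ and each polynomial $\chi$ of degree at most two with $|\chi|\le1$ on $C$.
\item[(R2)] $|\nu(\chi)|\le\kappa$ for each monomial $\chi$ of degree at most two.
\item[(R3)] $\tilde\nu=\nu_0+F-\phi_{\ell^2}*F$, where $|\nu_0|\le\kappa k_1$ and $|F|\le(\log T)^{-3d}\one_{Q'}$. Here $F$ is the explicit function defined in Section~\ref{sec:regular}.
\end{enumerate}

\begin{lemma}[Regularity]\label{lem:regular}
With overwhelming probability under $\Ptr$, the measure $\mu_t$ is regular at every $t<\tau$ with $X_t\in Q$.
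\end{lemma}

A \emph{packet for $\theta$} is a random vector $e$ together with a random matrix $0\preceq\Sigma\preceq MvI$ such that
\[
\E\exp\big(u\cdot(e-\Sigma\theta)-\tfrac12u^\top\Sigma u\big)=1\qquad\text{for all }u\in\R^d .
\]
An example is the \emph{Gaussian packet}, with $e\sim N(v\theta,vI)$ and $\Sigma=vI$. By sufficiency of the sum, a record of weight $w+v$ can be split exactly into a record of weight $w$ and an independent Gaussian packet.

\begin{lemma}[Rounding]\label{lem:round}
Let $\mu_t$ be regular, and let $(P,P')$ be $(k_{1+v},\bar\mu_t)$ or $(\bar\mu_t,k_{1-v})$. There is a kernel that maps $P^\theta$, for every $|\theta|\prec\delta$, to within Hellinger distance $\prec\kappa\delta+Mv\delta^2$ of an \emph{ideal} law of $(Y',e,\Sigma)$. Under the ideal law, $Y'\sim P'^\theta$, the pair $(e,\Sigma)$ is a packet for $\theta$ conditionally on $Y'$, and $\|\E\Sigma-vI\|\prec\kappa+Mv\delta$.
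\end{lemma}

\begin{lemma}[Recycling]\label{lem:recycle}
Let $\cP$ and $\cP'$ be independent pools. Suppose each $z\in\cP$ supplies a pair $(e_z,\Sigma_z)$ with $0\preceq\Sigma_z\preceq MvI$, and that the following hold.
\begin{enumerate}
\item[(a)] The pairs are produced one at a time, in a predictable order, along a filtration that starts with both pools. Each $\Sigma_z$ has conditional mean $vI+O_\prec(\kappa+Mv\delta)$.
\item[(b)] There is a $\sigma$-field $\cG$ containing both pools such that, for all $\cG$-measurable $u_z$,
\[
\E\Big[\exp\sum_{z\in\cP}\big(u_z\cdot(e_z-\Sigma_zg(z))-\tfrac12u_z^\top\Sigma_zu_z\big)\Bigm|\cG\Big]=1 .
\]
\end{enumerate}
Let $\cP'$ carry records of weight $w\in[1/2,1]$ whose noise is independent of $\cG$ and of the pairs. Then from the pools, pairs and records one can compute records of weight $w+v$ on $\cP'$ with noise independent of $\cG$. The error in total variation, jointly with $\cG$, is $\prec\eta$.
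\end{lemma}

These lemmas are proved in Sections~\ref{sec:counts} to~\ref{sec:recycle}. We now deduce the proposition.

\medskip
\textit{Step 1: Reduction to the walk.}
Let $\cW$ be the experiment that observes the walk, with three changes. The first step is made with $f^0$. The walk also stops on reaching a pool point at which $\mu_t$ is not regular. Every pool point from which no step was made carries a record of weight one.

We claim that $\Delta(\cE_n(x)\otimes\cI_n,\cW)\prec\eta$. Attach labels to the trajectory. By Lemma~\ref{lem:conc} in Appendix~\ref{app:tools} and \eqref{eq:b}, label $\alpha$ is used $nq_\alpha+O_\prec(\sqrt n)$ times. Conditionally on the trajectory, Lemma~\ref{lem:counts} exchanges $\cI_n$ for the points and records needed to complete the pool. Lemmas~\ref{lem:walk} and~\ref{lem:regular} then allow us to pass to the walk and to add the extra stopping rule. Changing the first step, and simulating a record at $X_n$ with $f^0$, each cost $\prec\delta$. This proves the claim.

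Write $\cP(w)$ for a pool with records of weight $w$. By Lemma~\ref{lem:counts}, it remains to compare $\cW\otimes\cP'(1)$ with $\cP(1)\otimes\cP'(1)$.

\medskip
\textit{Step 2: From the pools to the walk.}
Split Gaussian packets off $\cP'(1)$ and recycle them into $\cP$. This gives $\cP(1+v)\otimes\cP'(1-v)$.

Now run the walk on $\cP$. The first step and all steps from outside $Q$ have known laws. At a pool point, apply Lemma~\ref{lem:round} with $(P,P')=(k_{1+v},\bar\mu_t)$ to the record at that point, which has not been used before. Move to $Y'$ and keep $(e,\Sigma)$. When the walk stops, split each unused record into a record of weight one and a Gaussian packet.

By Lemma~\ref{lem:hell} and \eqref{eq:budget}, we may assume that every step has the ideal law. The path and the retained records then form exactly $\cW$. Let $\cG$ be generated by $\cW$ and the pools. Given $\cG$, the pairs are independent packets, one for each point of $\cP$. So Lemma~\ref{lem:recycle} applies, and it restores $\cP'$ to weight one.

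\medskip
\textit{Step 3: From the walk to the pools.}
For each step from a pool point, apply Lemma~\ref{lem:round} with $(P,P')=(\bar\mu_t,k_{1-v})$ to $X_{t+1}$. Attach the output $(Y',e,\Sigma)$ to the point $Z_t$. Split each of the other records into a record of weight $1-v$ and a Gaussian packet.

For the analysis, modify each step as follows. First draw the output from its ideal law, and then draw $X_{t+1}$ from its original conditional law given the output. The Hellinger distance between the original and modified steps is that between the two laws of the output. By Lemma~\ref{lem:hell} and \eqref{eq:budget}, the total error is $\prec\eta$.

In the modified process, the record attached to a point $z$ has weight $1-v$ whatever the past, and each point is treated once. We may therefore generate the process by drawing all these records independently at the start. Let $\cG$ be generated by them and the pools. Given $\cG$ and the earlier steps, each pair is a packet, so (b) follows by iterated conditioning. Condition (a) holds in the filtration that reveals the records one at a time.

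Lemma~\ref{lem:recycle} now yields $\cP(1-v)\otimes\cP'(1+v)$. Splitting Gaussian packets off $\cP'$ and recycling them into $\cP$ gives $\cP(1)\otimes\cP'(1)$. \qed

\subsection{Proof of Lemma~\ref{lem:counts}}\label{sec:counts}
Give each input position $y\in Q$ of $\cI_N$ the label $\alpha$ with probability $q_\alpha b_\alpha(y)/\widehat\pi(y)$. The observations outside $Q$ and the order of the sample are ancillary. What remains is a pool whose counts have a known law and equal $Nq_\alpha+O_\prec(\sqrt n)$. So it suffices to change each count by $O_\prec(\sqrt n)$. Deleting observations is free.

Let $P$ be the law of one observation with label $\alpha$, and let $P_0$ be the same law under $f^0$. Then $\chi^2(P_0\|P)\le e^{\|g\|_\infty^2}-1\prec\delta^2$. Insert a draw from $P_0$ at a uniform position among $j$ draws from $P$. With respect to $P^{\otimes(j+1)}$, the density of the result is the average of $dP_0/dP$ over the coordinates. Its variance is $\chi^2(P_0\|P)/(j+1)$. Since $j\asymp n/M$, one insertion costs $\prec\delta\sqrt{M/n}$. The total cost is $\prec M^{3/2}\delta\lesssim\eta$. \qed

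\subsection{Proof of Lemma~\ref{lem:walk}}
Under $\Ptr$, continue the system up to time $n$. Lemma~\ref{lem:conc} and \eqref{eq:b} give
\[
N_{\alpha,t}-\bar N_{\alpha,t}\prec\sqrt n,\qquad\text{where }\bar N_{\alpha,t}=(2n-t)q_\alpha\asymp n/M .
\]
In particular, $\tau=n$ is overwhelming.

Let $W_t$ be the total mass of $\mu^f_t$. Regard the points of each label as an ordered list. When the walk picks a point with label $\alpha$ at time $t$, there are $N_{\alpha,t}$ possibilities for its place in the remaining list. This cancels the factor $1/N_{\alpha,t}$. The step thus contributes $\lambda_\alpha b_\alpha/W_t$ to the density of the outcome, against $\lambda_\alpha b_\alpha$ under $\Ptr$. Steps into $Q^c$ also differ by the factor $1/W_t$, and unvisited points contribute $b_\alpha$ under both laws. Hence $d\Ptr/d\Pwa=\prod_{t<\tau}W_t$. Since $\sum_\alpha\int\lambda_\alpha b_\alpha=\int_Q\phi(y-f(z))\,dy$, we get
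\begin{equation}\label{eq:kl}
\mathrm{KL}(\Ptr\|\Pwa)\le\E\sum_{t<\tau}(W_t-1)=\E\sum_{t<\tau}\sum_\alpha\frac{R_{\alpha,t}}{N_{\alpha,t}},\qquad R_{\alpha,t}=\sum_{u\in\mathcal U_{\alpha,t}}\bar\lambda_\alpha(Z_t,u),
\end{equation}
with expectations under $\Ptr$. All terms are polynomially bounded, so we may ignore events of negligible probability.

The set $\mathcal U_{\alpha,t}$ consists of the later visits with label $\alpha$ and the independent filling points. Conditionally on $Z_t$, apply Lemma~\ref{lem:conc} to the former and Hoeffding's inequality to the latter. With \eqref{eq:b} and \eqref{eq:lambda}, this gives $R_{\alpha,t}\prec\sqrt n\,\delta/M$. Replacing $N_{\alpha,t}$ by $\bar N_{\alpha,t}$ in \eqref{eq:kl} therefore costs
\[
\prec nM\cdot\frac{\sqrt n}{(n/M)^2}\cdot\frac{\sqrt n\,\delta}M=M^2\delta .
\]

The filling points contribute nothing to $\E R_{\alpha,t}$. A later time $t'$ contributes
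\[
\E\big[\bar\lambda_\alpha(Z_t,X_{t'})\one\{X_{t'}\text{ has label }\alpha\}\big].
\]
If $t$ and $t'-t$ both exceed $\log^2T$, Theorem~\ref{thm:harris} lets us treat $Z_t$ and the labelled state $X_{t'}$ as independent and stationary, with negligible error. The stationary mean of $\bar\lambda_\alpha(\cdot,y)$ is $q^f_\alpha(b^f_\alpha(y)/b_\alpha(y)-1)$. So by \eqref{eq:b}, the contribution is
\[
(q^f_\alpha)^2\chi^2(b^f_\alpha\|b_\alpha)\prec\eta^2/(M^2T).
\]
There are $O(n\log^2T)$ other pairs $(t,t')$, and each contributes $\prec\delta/M$. Altogether,
\[
\mathrm{KL}(\Ptr\|\Pwa)\prec M^2\delta+M\cdot\frac Mn\Big(\frac{n^2\eta^2}{M^2T}+\frac{n\delta}M\Big)\lesssim\eta^2 .
\]
Pinsker's inequality completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:regular}}\label{sec:regular}
Condition on the path up to $Z_t$. We first show that for every fixed bounded $\chi$,
\begin{equation}\label{eq:nu}
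\nu(\chi)\prec M\big(\|\chi\|_{L^2(Q)}/\sqrt n+\|\chi\|_{L^\infty(Q)}/n\big).
\end{equation}
We have $\nu(\chi)=\sum_\alpha N_{\alpha,t}^{-1}\sum_{u\in\mathcal U_{\alpha,t}}\chi_\alpha(u)$. Here $\chi_\alpha$ is $\lambda_\alpha(Z_t,\cdot)\chi$, computed with $f^0$ and centred under $b_\alpha$. It satisfies $\|\chi_\alpha\|_\infty\lesssim\|\chi\|_\infty/M$ and $\int\chi_\alpha^2b_\alpha\lesssim\|\chi\|_2^2/M$.

The transition density into label $\alpha$ is $\lesssim b_\alpha/M$. So the later visits can be handled by Lemma~\ref{lem:conc} with $\sigma\lesssim\|\chi\|_2/M$. By \eqref{eq:b}, their stationary mean per step is $\prec T^{-1/2}\|\chi\|_2/M$. Bernstein's inequality handles the $O(n/M)$ filling points. Each inner sum is therefore $\prec(\sqrt n\|\chi\|_2+\|\chi\|_\infty)/M$, which proves \eqref{eq:nu}.

The bound \eqref{eq:nu} also holds for $\tilde\nu$. Indeed, $\tilde\nu(\chi)$ is $\nu$ applied to the tilewise affine projection of $\chi$, and this projection is bounded on $L^2$ and on $L^\infty$.

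Property (R2) follows at once. Since $n\ell^d\gtrsim M^4$, the left side of (R1) is $\prec\ell^d/M$. This proves (R1), and also gives $\|\tilde\nu\|_\infty\prec1/M$.

For (R3), put $J=\lfloor(\ell\log T)^{-2}\rfloor$ and
\[
\Gamma=\sum_{j=1}^{J-1}\phi_{j\ell^2},\qquad F'=\tilde\nu+\Gamma*\tilde\nu,\qquad F=F'\one_{Q'} .
\]
Telescoping gives $\tilde\nu=\phi_{J\ell^2}*\tilde\nu+F'-\phi_{\ell^2}*F'$. Since $j\ell^2\le1$ and $d_*\ge4$,
\[
\|\Gamma\|_2\lesssim\sum_{j<J}(j\ell^2)^{-d_*/4}\prec\ell^{-d_*/2},\qquad\|\Gamma\|_\infty\lesssim\sum_{j<J}(j\ell^2)^{-d_*/2}\lesssim\ell^{-d_*}.
\]
Apply \eqref{eq:nu} at the points of a polynomially fine grid, and recall that $n\ell^{d_*}\asymp M^4$. Uniformly on $Q'$, we get $F'\prec1/M$ and $\phi_{J\ell^2}*\tilde\nu\prec M/\sqrt n$.

Outside $Q'$, both functions are at most $T^C\exp(-\frac12\operatorname{dist}(y,Q)^2\log^2T)$. This is a negligible multiple of $e^{-|y|^2}$, and so is a negligible multiple of $k_1$, even after convolution with $\phi_{\ell^2}$. Thus (R3) holds with
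\[
\nu_0=\phi_{J\ell^2}*\tilde\nu+(F'-F)-\phi_{\ell^2}*(F'-F). \tag*{\qed}
\]

\subsection{Proof of Lemma~\ref{lem:round}}
Write $\mu=\mu_t$ and $\varrho=\sqrt v\log T$. We have $k_w\asymp1$ on $Q'$ for $w$ near one. By (R1), $\mu(C)\asymp\ell^d$ for each tile. Moreover, after rescaling $C$ to the unit cube, the moments of $\mu\one_C/\mu(C)$ up to order two are within $o(1)$ of the uniform ones. By (R2), $\mu$ has mass $1+O(\kappa)$, and $\bar\mu$ has covariance $I+O(\kappa)$. Finally, for $|y-y'|\le2\varrho$ and $|u-y'|\lesssim\ell$,
\begin{equation}\label{eq:flat}
\phi_v(y-u)\ \text{ and }\ \phi_{v+\ell^2}(y-u)\quad\text{both equal}\quad(1+o(1))\,\phi_v(y-y'),
\end{equation}
because $\ell\varrho/v=1/\log T$.

\medskip
\textit{Step 1: A local martingale coupling.}
We construct a signed kernel $\mathsf K(y',dy)$ with three properties.
\begin{itemize}
\item It has mass one and mean $y'$.
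\item It is non-negative on the ball of radius $\varrho$ about $y'$. Outside this ball, $\int(1+|y-y'|^2)\,|\mathsf K|(y',dy)$ is negligible.
\item The measure $\tilde P=P'\mathsf K$ has density $1+O(\kappa)$ with respect to $P$.
\end{itemize}

First let $(P,P')=(k_{1+v},\bar\mu)$. For each tile $C$ put
\[
\varsigma_C=(\nu-\tilde\nu)\one_C+F\one_C-\phi_{\ell^2}*(F\one_C).
\]
This measure annihilates affine functions, and its three terms have total variation $O(\ell^d)$. By (R3), $\sum_C\varsigma_C=\nu-\nu_0$. Set
\[
\mathsf K(y',\cdot)=\phi_v*\big[\delta_{y'}-\varsigma_C/\mu(C)\big]\quad\text{for }y'\in C,
\]
and $\mathsf K(y',\cdot)=\phi_v(\cdot-y')$ for $y'\notin Q'$. By \eqref{eq:flat}, the density of $\mathsf K(y',\cdot)$ on the ball is $(1+o(1))\phi_v(\cdot-y')$. Furthermore,
\[
\mu\mathsf K=\phi_v*(k_1+\nu_0)=(1+O(\kappa))k_{1+v}.
\]

Next let $(P,P')=(\bar\mu,k_{1-v})$. Define a linear map $\mathsf A$ on signed measures. It does nothing outside $Q'$. On each tile, it replaces a measure by the product of $\mu$ and an affine function, chosen to preserve the mass and first moments. By the moment comparison above, this affine function is unique. It is bounded by $O(\ell^{-d})$ times the variation of the measure on the tile. It is positive if the measure is within relative total variation $o(1)$ of a positive multiple of Lebesgue measure on the tile. Also $\mathsf A(k_1+\tilde\nu)=\mu$. Set
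\[
\mathsf K(y',\cdot)=\mathsf A\Big[\phi_v(\cdot-y')+\frac{F(y')}{k_{1-v}(y')}\big(\delta_{y'}-\phi_{\ell^2}(\cdot-y')\big)\Big].
\]
We have $\phi_{\ell^2}\le(\log T)^{2d}\phi_v$, and $\phi_v(\cdot-y')$ gives mass $\asymp(\log T)^{-2d}$ to the tile containing $y'$. By (R3), the second term in the bracket therefore has relative size $o(1)$, on every tile and also outside $Q'$. Together with \eqref{eq:flat}, this gives non-negativity on the ball. Furthermore,
\[
k_{1-v}\mathsf K=\mathsf A(k_1+\tilde\nu-\nu_0)=\mu-\mathsf A\nu_0=(1+O(\kappa))\mu .
\]
In both cases the bound outside the ball is a Gaussian tail estimate.

\medskip
\textit{Step 2: The ideal law.}
Draw $Y'\sim P'$, and draw $Y$ from $\mathsf K(Y',\cdot)$ restricted to the ball and normalized. The law of $Y$ is within negligible distance of $\tilde P$, and $\E[Y\mid Y']-Y'$ is negligible.

Given $Y'$, realize $Y$ as a function of a Brownian path, and take conditional expectations along the Brownian filtration. This gives a continuous martingale from $0$ to $Y-\E[Y\mid Y']$, bounded by $2\varrho$. By the Burkholder--Davis--Gundy inequality, its bracket is $\prec v$. Stop the martingale if the trace of its bracket reaches $Mv$, which has negligible probability. Let $e$ be its final value and $\Sigma$ its final bracket.

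Write $\mathbb Q$ for the law of $(Y,Y',e,\Sigma)$. Since the bracket is bounded,
\[
\E_{\mathbb Q}\big[\exp(u\cdot e-\tfrac12u^\top\Sigma u)\mid Y'\big]=1\qquad\text{for all }u.
\]
Define the ideal law by the following density with respect to $\mathbb Q$:
\begin{equation}\label{eq:ideal}
\frac{dP'^\theta}{dP'}(Y')\,\exp\big(\theta\cdot e-\tfrac12\theta^\top\Sigma\theta\big).
\end{equation}
Then $Y'\sim P'^\theta$, and the preceding identity at $u+\theta$ is the packet property. Up to negligible terms, $\E_{\mathbb Q}\Sigma=\operatorname{Cov}Y-\operatorname{Cov}Y'=vI+O(\kappa)$. The density \eqref{eq:ideal} is within $\prec\delta$ of one in $L^2(\mathbb Q)$, so it changes this mean by $\prec Mv\delta$.

\medskip
\textit{Step 3: The kernel.}
For a suitable constant $C$, write $\tilde P=(1-C\kappa)P+C\kappa P''$ with a probability $P''\le2P$. Given an observation from $P^\theta$, replace it with probability $C\kappa$ by a draw from $P''$. Call the result $Y$, and draw $(Y',e,\Sigma)$ from $\mathbb Q(\cdot\mid Y)$.

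With $\Lambda=dP^\theta/dP$, the law of $Y$ is $\Lambda\tilde P+C\kappa(1-\Lambda)P''$. Since $P$ has Gaussian tails, $\int(1-\Lambda)^2\Lambda^{-1}dP\prec\delta^2$. So the joint law that we produce is within Hellinger distance $\prec\kappa\delta$ of the measure $\Lambda(Y)\mathbb Q$, whose mass is $1+O_\prec(\kappa\delta)$.

Outside an event of negligible probability, $Y-Y'-e$ is negligible. There \eqref{eq:ideal} equals a constant times $\Lambda(Y)(1+O_\prec(Mv\delta^2))$. The exceptional event remains negligible under both densities, by the Cauchy--Schwarz inequality. Comparing total masses shows that the constant is $1+O_\prec(\kappa\delta+Mv\delta^2)$. The Hellinger bound follows. \qed

\subsection{Proof of Lemma~\ref{lem:recycle}}\label{sec:recycle}
\textit{Step 1: Approximation spaces.}
We work in the Euclidean space of maps $\cP'\to\R^d$. After centring and scaling, the records are $Y=\sqrt w\,g+\xi$ with $\xi$ standard Gaussian. Our aim is to produce $\sqrt{w+v}\,g$ plus standard Gaussian noise.

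Choose $J$ with $2^{Jd}\asymp n/M$. For $j\le J$, let $\cV_j$ consist of the functions that, in each mode, are polynomials of degree less than $\beta$ on the dyadic cubes of side $2^{-j}$.

The two pools have the same mean measure, with density $\asymp n$ on $Q$. Take a polynomial of bounded degree that is bounded by one on a dyadic cube of level $j$. By Bernstein's inequality, its sum over the points of either pool in that cube and a given mode differs from the mean by $\prec(n2^{-jd})^{1/2}$. Thus on $\cV_J$, both empirical norms are comparable to $\sqrt n\|\cdot\|_{L^2}$, cube by cube. We restrict to this overwhelming event.

The orthogonal projections $\Pi_j$ onto $\cV_j$ are then local and bounded in supremum norm. Hence
\[
\|g-\Pi_jg\|_{L^\infty(Q\times[K])}\prec\delta_j:=\min\{\delta,2^{-j\beta}\}.
\]
Put $\bar g=\Pi_Jg$. Define an operator $G$ on $\cV_J$ and vectors $R,b\in\cV_J$ by
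\[
\langle u,Gu'\rangle=\sum_{z\in\cP}u(z)^\top\Sigma_zu'(z),\quad
\langle u,R\rangle=\sum_{z\in\cP}u(z)\cdot e_z,\quad
\langle u,b\rangle=\sum_{z\in\cP}u(z)^\top\Sigma_z(g-\bar g)(z).
\]
Then $\|G\|\lesssim Mv=o(1)$ and $\|b\|\prec Mv\sqrt n\,\delta_J$.

Let $E=vI-G$. The operator $\Pi_jE\Pi_j$ is block diagonal over cubes of level $j$, with blocks of bounded size. Each such cube holds $O(n2^{-jd})$ points of $\cP$. Condition (a), Azuma's inequality and the comparison of the two pools give
\begin{equation}\label{eq:E}
\|\Pi_jE\Pi_j\|\prec Mv\sqrt{2^{jd}/n}+\kappa+Mv\delta .
\end{equation}

\medskip
\textit{Step 2: A triangular square root.}
Factor $wI+E=A^\top A$, where $A$ is block upper triangular for the decomposition $\cV_0,\ \cV_1\ominus\cV_0,\ \dots$, with symmetric positive definite diagonal blocks. For $u$ in the $j$-th block, we claim that
\[
\|(A-\sqrt w)u\|\lesssim\|\Pi_jEu\|.
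\]
Write the restriction of $A$ to $\cV_j$ as $\left(\begin{smallmatrix}A_1&A_2\\0&A_3\end{smallmatrix}\right)$, where $A_1$ acts on $\cV_{j-1}$. Then
\[
A_1^\top A_2u=\Pi_{j-1}Eu,\qquad (A_3+\sqrt w)(A_3-\sqrt w)u=(\Pi_j-\Pi_{j-1})Eu-A_2^\top A_2u .
\]
The claim follows because $A_1^{-1}$, $A_2$ and $(A_3+\sqrt w)^{-1}$ are bounded.

The $j$-th component of $\bar g$ has norm $\prec\sqrt n\,\delta_j$. Using \eqref{eq:E} and $\sqrt n\lesssim\sqrt M\,2^{Jd/2}$, we obtain
\begin{equation}\label{eq:shift}
\|(A-\sqrt w)\bar g\|+\|b\|+v\|g-\bar g\|\prec M^{3/2}\max_{j\le J}v2^{jd/2}\delta_j+\sqrt n(\kappa\delta+Mv\delta^2).
\end{equation}
Since $2^{jd}\le n$, we have $v2^{jd/2}\prec M^22^{j\beta_0}$. Since $\beta>\beta_0$, we have $2^{j\beta_0}\delta_j\le\delta^{1-\beta_0/\beta}$. This is the step that forces the threshold. By \eqref{eq:budget}, the right side of \eqref{eq:shift} is $\prec\eta$.

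\medskip
\textit{Step 3: The new records.}
Output
\[
\frac{R+A^\top\Pi_JY}{\sqrt{w+v}}+(I-\Pi_J)Y .
\]
Conditionally on $\cG$ and the pairs, change the mean of $Y$ from $\sqrt w\,g$ to
\[
A\bar g-(A^\top)^{-1}b+\sqrt{w+v}\,(g-\bar g).
\]
By \eqref{eq:shift}, this costs $\prec\eta$ in total variation. After the change, the output equals
\[
\sqrt{w+v}\,g+\frac{\Xi+A^\top\Pi_J\xi}{\sqrt{w+v}}+(I-\Pi_J)\xi,\qquad\text{where }\Xi=R-G\bar g-b .
\]
For $u\in\cV_J$ we have $\langle u,\Xi\rangle=\sum_zu(z)\cdot(e_z-\Sigma_zg(z))$. Integrating first over $\xi$ and then using (b),
\[
\E\big[e^{\langle u,\Xi+A^\top\Pi_J\xi\rangle}\bigm|\cG\big]=e^{(w+v)\|u\|^2/2}\,\E\big[e^{\langle u,\Xi\rangle-\langle u,Gu\rangle/2}\bigm|\cG\big]=e^{(w+v)\|u\|^2/2}.
\]
The vector $(I-\Pi_J)\xi$ is conditionally independent of the other terms. So given $\cG$, the noise in the output is exactly standard Gaussian. \qed

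\section{Proof of Proposition~\ref{prop:score}}
Write $S^{\cE}$ and $S^{\cB}$ for the statistic $S$ in the two experiments. Given any array $S=(S_c)$, call a cell $c'\subset[1/2,1]^d$ \emph{linked} if $|S_{c'}|\ge1$ and $S_c\in c'$ for some cell $c$.

\medskip
\textit{Step 1: A trajectory has many linked cells.}
Call the set $\{\psi_c=1\}$ the plateau of $c$. Consider the times $t\le T-2$ at which $X_t$ lies on a plateau, $X_{t+1}$ lies on the plateau of a cell in $[1/2,1]^d$, and $|X_{t+2}|\ge1$. By Lemma~\ref{lem:conc} and Azuma's inequality, there are at least $2c_1T$ such times with overwhelming probability. The constant $c_1>0$ does not depend on $\vartheta$.

Each state falls in a previously visited cell with conditional probability at most $Th^d\le\vartheta$. So with overwhelming probability, at most $4\vartheta T$ states share their cell with another state. If $t$ is as above, and $X_t$ and $X_{t+1}$ are alone in their cells $c$ and $c'$, then $S^{\cE}_c=X_{t+1}\in c'$ and $S^{\cE}_{c'}=X_{t+2}$.

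Call an array \emph{chained} if it has at least $c_1T$ linked cells. We have shown that for small $\vartheta$, the array $S^{\cE}$ is chained with probability $1-o(1)$.

\medskip
\textit{Step 2: A batch is far from every chained array.}
Let $O$ be the set of points within distance $h$ of a cell in $[1/2,1]^d$ that contains an input. Its volume is $O(\vartheta)$. Condition on $\zeta$, the pilot and the inputs.

For cells with no pilot input, the vectors $S^{\cB}_c$ are independent with laws $N(av_c\zeta_c,v_cI)$, where $v_c=\sum\psi_c(x)^2$. Their densities on $O$ are uniformly bounded. This is clear if $v_c\ge1$, and otherwise it holds because the mean is $o(1)$ while $O$ stays away from the origin. Cells with $v_c=0$ have $S^{\cB}_c=0\notin O$. Hence, on an event $\Omega$ of probability $1-o(1)$, at most $O(\vartheta T)+m\le c_1T/2$ cells have $S^{\cB}_c\in O$.

Let $S'$ be chained. For each of its linked cells $c'$, choose a cell $c$ with $S'_c\in c'$. These cells $c$ are distinct. At least one of the following holds:
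\begin{itemize}
\item $c'$ contains no input, so that $S^{\cB}_{c'}=0$ while $|S'_{c'}|\ge1$;
\item $|S^{\cB}_c-S'_c|\ge h$;
\item $S^{\cB}_c\in O$.
\end{itemize}
On $\Omega$, there are thus at least $c_1T/4$ cells in which $S^{\cB}$ and $S'$ differ by at least $h$, with one of the two vectors lying in $Q$.

Under the density $e^{W(\cdot,S)}$, the signs $\zeta_{cj}$ are independent with means $\tanh(aS_{cj})$. Two laws on $\{\pm1\}$ with means $t$ and $t'$ have Hellinger affinity at most $1-(t-t')^2/8$. Therefore, on $\Omega$ and for every chained $S'$,
\begin{equation}\label{eq:aff}
\E_{\zeta\sim\mathrm{prior}}\exp\big(\tfrac12W(\zeta,S')+\tfrac12W(\zeta,S^{\cB})\big)\le e^{-\gamma},\qquad\gamma\asymp Ta^2h^2 .
\end{equation}
Note that $\gamma\asymp T^{1-(2\beta+2)/d}\to\infty$.

\medskip
\textit{Step 3: A round trip.}
Let $\Delta'=\Delta(\cE_T,\cB_T)+1/T$ and $W^{\cB}=W(\zeta,S^{\cB})$. Simulate a trajectory from the batch data with error at most $\Delta'$, and let $S'$ be its statistic. Given the batch data and $S'$, the posterior density is still $e^{W(\cdot,S^{\cB})}$. So the left side of \eqref{eq:aff} is the conditional mean of $\exp((W(\zeta,S')-W^{\cB})/2)$. By Markov's inequality,
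\[
\PP\big(\Omega,\ S'\text{ is chained},\ W(\zeta,S')\ge W^{\cB}-\gamma\big)\le e^{-\gamma/2}.
\]
The laws of $(\zeta,S')$ and $(\zeta,S^{\cE})$ are within $\Delta'$. Together with Step 1, this gives, uniformly in $x$,
\[
\PP(W^{\cE}>x)\le\PP(W^{\cB}>x+\gamma)+\Delta'+o(1).
\]

Conversely, simulate batch data from the trajectory, and let $S''$ be their statistic. We have $\E\exp(W(\zeta,S'')-W^{\cE})=1$. Hence
\[
\PP(W^{\cB}>x+\gamma)\le\PP(W^{\cE}>x+\gamma/2)+\Delta'+e^{-\gamma/2}.
\]
Adding the two inequalities proves the bound on intervals.

\medskip
\textit{Step 4: The variance.}
We have
\[
W^{\cE}=\sum_{t<T}\one_Q(X_t)f_\zeta(X_t)\cdot\varepsilon_{t+1}+\Psi,\qquad
\Psi=\sum_c\Big[\sum_{t<T}da^2\psi_c(X_t)^2-\sum_j\log\cosh(aS^{\cE}_{cj})\Big].
\]
The martingale has variance at most $dTa^2$. It suffices to show that $\operatorname{Var}\Psi\prec Ta^4$, since $a$ is a negative power of $T$.

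The transition density from $Q$ is at least a constant $p_0>0$ on $Q$. So we can generate each transition from $Q$ by tossing a $p_0$-coin, jumping to a uniform point of $Q$ on heads, and using the residual law on tails. Let $U_j$ collect the coin at the $j$-th visit to $Q$ and all further randomness used until the next visit. Then $\Psi$ is a function of $O(T)$ independent variables $U_j$ and $\zeta_c$.

By Lemma~\ref{lem:conc} and Gaussian tails, the following are all $\prec1$ up to time $2T$: the times between consecutive heads, the number of visits to each cell, and the responses to inputs in $Q$. In particular, each cell contributes $\prec a^2$ to $\Psi$.

Resample one variable, and index both paths by their visits to $Q$. They agree except on stretches that end at the next common head. Such a stretch starts at visit $j$ if $U_j$ was resampled, and at a visit to $c$ if $\zeta_c$ was resampled. The stretches have total duration $\prec1$ in both paths, which also bounds the shift between their clocks. So only $\prec1$ of the observed transitions from $Q$ change, and $\Psi$ changes by $\prec a^2$.

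The moments of $\Psi$ are polynomially bounded, so the exceptional events do not matter. The Efron--Stein inequality now gives $\operatorname{Var}\Psi\prec Ta^4$. \qed

\section{Proof of Corollaries}\label{sec:cor}
\subsection{Proof of Corollary~\ref{cor:modes}}
In $\cI_{T-m}$, the number of observations in mode $i$ is ancillary and equals $(T-m)p_i+O_\prec(\sqrt T)$. Apply the insertion argument of Section~\ref{sec:counts} with modes in place of labels. Each insertion costs $\prec\delta/\sqrt T$, so the total cost is $\prec\delta$. Now use Theorem~\ref{thm:main}(i). The claim about risks follows by composing a procedure with the appropriate kernel. \qed

\subsection{Proof of Corollary~\ref{cor:nopilot}}
The proof of Theorem~\ref{thm:main}(i) applies unchanged with $m=\lceil T/2\rceil$. It exchanges the second half of the trajectory for a sample with design $\widehat\pi$. Take $\widehat\pi$ proportional to $\pi^\circ$ outside $Q$. Then $\widehat\pi/\pi^\circ=1+O_\prec(T^{-1/2})$ wherever the ratio is defined.

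To change the design to $\pi^\circ$, keep each observation with probability $\min\{1,\pi^\circ/\widehat\pi\}$. Otherwise draw a new position from the normalization of $(\pi^\circ-\widehat\pi)_+$, and simulate its response with $f^0$. Given the resulting input, the response is simulated with probability $\prec T^{-1/2}$. The $\chi^2$ error is thus $\prec\delta^2/T$ per observation. The reverse change is the same.

The second half is now an i.i.d.\ sample, independent of the first half. It can serve as a pilot for the first half. Indeed, the proof of Lemma~\ref{lem:pilot} goes through with Bernstein's inequality, and using $\pi^\circ$ in place of $\pi_f$ changes the mean of $\widehat H_\alpha$ by $\prec T^{-1/2}$ in $C^1$. Exchange the first half as in the proof of Theorem~\ref{thm:main}(i), and change its design in the same way. \qed

\appendix

\section{Probabilistic Tools}\label{app:tools}
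\begin{lemma}\label{lem:conc}
Let $\chi_t=\chi(Z_t,Z_{t+1},U_{t+1})$, where $\chi$ is bounded and the $U_t$ are auxiliary i.i.d.\ variables. Let $\sigma^2=\sup_z\E[\chi_t^2\mid Z_t=z]$, and let $\E_\pi\chi$ be the stationary mean. From any initial input $(x,i)$ with $\log V(x)\le\log^2T$, and for $1\le N\le2T$,
\[
\sum_{t<N}(\chi_t-\E_\pi\chi)\prec\sigma\sqrt N+\|\chi\|_\infty .
\]
\end{lemma}
\begin{proof}
Put $\bar\chi(z)=\E[\chi_t\mid Z_t=z]$, so that $|\bar\chi|\le\sigma$. Let $P$ be the transition kernel of $(Z_t)$, and let $u=\sum_{j\ge0}P^j(\bar\chi-\E_\pi\chi)$. By Theorem~\ref{thm:harris} and $\min_ip_i>0$, the $j$-th term is $\lesssim\sigma\min\{1,V(x)e^{-cj}\}$. Hence $|u(x,i)|\lesssim\sigma(1+\log V(x))$. The sum in the lemma equals
\[
\sum_{t<N}\big(\chi_t-\bar\chi(Z_t)\big)+\sum_{t<N}\big(u(Z_{t+1})-Pu(Z_t)\big)+u(Z_0)-u(Z_N).
\]
Freedman's inequality bounds the first martingale. The drift condition gives $\E V(X_t)\lesssim V(x)$, so every fixed $L^q$ norm of $u(Z_t)$ is $O(\sigma\log^2T)$. The inequalities of Burkholder and Markov, with $q$ large, bound the remaining terms.
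\end{proof}

If the chain starts with $V(x)\le T$, then $\log V(X_t)\le\log^2T$ for all $t\le2T$ with overwhelming probability. The lemma can therefore be applied from any later time.

\begin{lemma}[cf.\ {\citealp[Lemma 3.1]{grama2006}}]\label{lem:hell}
Suppose two laws on sequences of length $n$ have one-step conditional laws within Hellinger distance $\epsilon$, at every step and for every history. Then their Hellinger distance is at most $\sqrt n\,\epsilon$.
\end{lemma}
\begin{proof}
Integrating from the last coordinate backwards shows that the affinity is at least $(1-\epsilon^2/2)^n\ge1-n\epsilon^2/2$.
\end{proof}

\section{Proof of Lemma~\ref{lem:pilot}}\label{app:pilot}
Partition $Q$ into cubes of side $\asymp T^{-1/(2\beta+d)}$. For each cube and mode, fit a polynomial of degree less than $\beta$ by least squares, using the first half of the pilot. Work in the monomial basis rescaled to the cube, and put $N=\delta^{-2}m/T$.

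By Lemma~\ref{lem:conc}, the Gram matrix has eigenvalues $\asymp N$ with overwhelming probability. After truncating the noise at $\log T$, the same lemma shows that the noise term in the normal equations is $\prec\sqrt N$. The approximation error is $O(\delta)$. So the fit is uniformly within $\prec\delta$ of $f$. Let $f^0$ be its nearest point in a fixed finite $\delta$-net of $\cF$.

Now condition on the first half of the pilot, and define
\[
\widehat H_\alpha(y)=\operatorname*{average}_{m/2\le t<m}\ \omega_\alpha(Z_t,y)\,D(X_{t+1}-y).
\]
Since $\sum_\alpha B_\alpha\omega_\alpha=1$, the function $\sum_\alpha B_\alpha\widehat H_\alpha$ equals \eqref{eq:pihat}.

The Fourier transform of $D$ is the indicator of $[-\log T,\log T]^d$. So $D*\phi-\phi$ is uniformly negligible, and so is its gradient. Hence the stationary mean of each summand equals $H_\alpha$, up to a negligible error in $C^1$. The summands and their first two derivatives in $y$ are $\prec1$. Applying Lemma~\ref{lem:conc} to the values and gradients on a polynomially fine grid gives $\|\widehat H_\alpha-H_\alpha\|_{C^1(Q_\alpha)}\prec T^{-1/2}$. \qed

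\end{document}
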